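# Optimal Coloring of Hidden Graphs Under the Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many additive queries are needed to *color* an unknown graph, as opposed to reconstructing it. Our main result is a deterministic polynomial-time algorithm that colors any graph with $n$ vertices and maximum degree $d$ in $d+1$ colors using $O(n/\log\frac{2n}{d+1})$ queries. For $d\le n^{1-\varepsilon}$ this is $O(n/\log n)$ whatever the degree, and we show that it is optimal even among randomized algorithms. Reconstruction, in the same range, takes $\Theta(dn)$ queries. The algorithm also works with cut queries. For a constant $d\ge2$, we identify two restrictions under which deterministic coloring becomes as hard as reconstruction. Non-adaptive algorithms need $\Theta(dn)$ queries, and coloring a $d$-colorable graph in $d$ colors needs a linear number of queries.

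## 1 Introduction and Definitions

A search algorithm usually stops when only one object agrees with the answers it has received. Sometimes less is wanted, namely a solution to some problem about the object. The algorithm may then stop as soon as all remaining candidates have a solution in common. We study what can be saved in this way when the object is a graph and the solution is a proper coloring.

Let $G$ be an unknown simple graph on $V=\{1,\dots,n\}$. Under the *additive model*, a query is a set $W\subseteq V$, and the answer is the number $\mu(W)$ of edges with both endpoints in $W$. An algorithm is *non-adaptive* if its queries are fixed in advance, and *adaptive* otherwise. Its complexity is its worst-case number of queries. Algorithms are deterministic unless we say otherwise, and logarithms are binary.

For disjoint sets $A,B$, a *cross query* returns the number of edges between them,

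$$\mu(A,B)=\mu(A\cup B)-\mu(A)-\mu(B).$$

It costs three additive queries. It can also be computed from three *cut queries* [17], which are cross queries of the form $\mu(W,V\setminus W)$.

Reconstruction in this model is well understood. Grebinski and Kucherov [12] proved that graphs of degree at most a constant $d$ can be reconstructed with $O(dn)$ non-adaptive queries, and that no algorithm does better. Choi and Kim [9] obtained the optimal order for graphs with a given number of edges, and Mazzawi [15] attained it adaptively in polynomial time. Related weighing techniques give a randomized algorithm for edge connectivity with $O(n)$ cut queries [2].

Our question comes from a step in [12, Section 4.4]. Before reconstructing a graph of degree at most two, the authors spend $2n$ adaptive queries on splitting its vertices into three independent sets. This preparation has the same order of cost as the reconstruction itself. *Can a graph be colored with far fewer queries than it has vertices?* To our knowledge this has not been considered before.

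We show that it can. A graph of degree at most $d$ can be colored in $d+1$ colors with $O(n/\log\frac{2n}{d+1})$ cross queries. This is $O(n)$ for all $d$, and $o(n)$ whenever $d=o(n)$. For any fixed $\varepsilon>0$ and $1\le d\le n^{1-\varepsilon}$, the complexity of the problem is exactly $\Theta(n/\log n)$. For a constant $d\ge 2$, we also prove that the saving depends both on adaptivity and on the last color.

For comparison, the best bounds that we can extract from earlier work are at least linear. The binary search for a free color in [3] (see also [10, Lemma 4.4]) gives $O(n\log(d+1))$ additive queries. The two-party protocol of Flin and Mittal [10] processes the vertices in random order and translates into a randomized algorithm with $O(n)$ expected queries. Both spend at least one query on each vertex. If only degree, neighbor and pair queries are allowed, about $n^{3/2}$ of them are needed in the worst case [5].

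To go below $n$, one query must serve many vertices, and a typical vertex must cost only a constant number of bits. The second requirement calls for many free colors per vertex, which in [10] is ensured by the random order. We use a dichotomy instead. If the uncolored vertices span many edges, they have many free colors on average. If they span few, a large part of them fits into a few color classes, and it pays to empty the smallest classes for them.

Section 2 prepares the weighing procedures. Section 3 contains the lower bound and the main algorithm. Section 4 treats graphs of unknown degree, non-adaptive algorithms, $d$-colorable graphs, cycles and trees. Section 5 lists what remains open.

## 2 Weighing Procedures

Consider an unknown vector of non-negative integers. Its *weight* is the sum of its entries, and a *weighing* returns the sum over a chosen set of positions. If $A,B$ are disjoint, a weighing of the vector $(\mu(\{v\},B))_{v\in A}$ is one cross query.

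We make no attempt to optimize constants. We often use the fact that, for a fixed $\alpha>0$,

$$\frac{x^\alpha}{\log 2x}=O\left(\frac{y^\alpha}{\log 2y}\right)\qquad\text{for }1\le x\le y. \tag{1}$$

### 2.1 Finding Zeros

**Definition 2.1** *A $(0,1)$-matrix $M$ with $m$ columns is* $D$-detecting *if $y\mapsto My$ is injective on $\{0,\dots,D-1\}^m$.*

**Proposition 1 ([14, 8])** *For all $m\ge1$ and $D\ge2$ there is a $D$-detecting matrix with $m$ columns and $O(m\log D/\log 2m)$ rows. It can be constructed and decoded in polynomial time.*

The implied constant is absolute. The count in [12, Appendix A] applies when $\log D$ is at most a small constant times $\log m$, and otherwise the identity matrix suffices.

A vector whose weight is smaller than its length has zeros. We need to find some of them at a cost that depends mainly on how many are found.

**Lemma 1** *In a vector of length $t$ and weight $w<t$, one can find $z\ge t-w$ zero entries using $O(z^{0.9}t^{0.1}/\log 2z)$ weighings.*

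**Proof:** Append ones until the length is a power of two, $2^a<2t$. The *deficit* of a dyadic interval is its length minus the sum of its entries. Call the whole interval *active*, and call a half of an active interval active if its deficit is positive.

Deficits are additive. Hence every active interval of length greater than one has an active half, and the total deficit of the active intervals does not decrease from one level to the next. An active interval of length one is a zero entry and has deficit one. The number $z$ of these entries is therefore at least $t-w$. Moreover, the number $m_j$ of active intervals of length $2^j$ is at most $\min(z,2t/2^j)$.

Suppose that the active intervals of length $2^j$ and their sums are known. Each sum is less than $2^j$. A $2^j$-detecting matrix thus determines the sums of all their left halves, and hence of their right halves, in $O(jm_j/\log 2m_j)$ weighings. By (1),

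$$\frac{m_j}{\log 2m_j}=m_j^{0.1}\,\frac{m_j^{0.9}}{\log 2m_j}=O\left(\Big(\frac{t}{2^j}\Big)^{0.1}\frac{z^{0.9}}{\log 2z}\right).$$

Since $\sum_j j2^{-0.1j}$ converges, the lemma follows. □

**Lemma 2** *In a vector of length $t$ and known weight $w\ge1$, one can find at most $2w$ positions that include all non-zero entries, using $O(w^{0.9}t^{0.1}/\log 2w)$ weighings.*

**Proof:** We may assume that $t>2w$. Append zeros until the length has the form $2w\cdot2^b<2t$, and cut the vector into $2w$ equal blocks. Applied to the block sums, Lemma 1 finds $w$ zero blocks in $O(w/\log 2w)$ weighings. Discard exactly $w$ of them, which halves the length, and repeat. After $b\le\log(t/w)=O((t/w)^{0.1})$ steps, $2w$ positions remain. □

### 2.2 Balanced Families of Cuts

**Proposition 2 ([1])** *For a non-empty set $T$ and $0<\delta\le1$, there is a family $\mathcal X(T,\delta)$ of $O(\delta^{-2}\log^2 2|T|)$ subsets of $T$, with repetitions allowed, such that*

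1. *each element belongs to exactly half of the subsets;*
2. *each pair of distinct elements is separated by a fraction of the subsets lying between $(1-\delta)/2$ and $(1+\delta)/2$.*

*The family can be constructed in time polynomial in $|T|$ and $1/\delta$.*

This is the usual small-bias sample space. One labels the elements by distinct binary vectors, and takes both level sets of each linear form in the space. Families of this kind are used to find large cuts with few queries in [16].

We use them in two ways. First, $O(\log^2 2|T|)$ cross queries find a set $X\in\mathcal X(T,1/2)$ with

$$\mu(X,T\setminus X)\ge\mu(T)/4. \tag{2}$$

Second, let $\hat\mu_\delta(T)$ be the average of $\mu(X,T\setminus X)$ over $\mathcal X(T,\delta/3)$, multiplied by $2/(1-\delta/3)$. Put $\hat\mu_\delta(\emptyset)=0$. This estimate costs $O(\delta^{-2}\log^2 2|T|)$ cross queries and satisfies

$$\mu(T)\le\hat\mu_\delta(T)\le(1+\delta)\mu(T). \tag{3}$$

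Additive queries give $\mu(T)$ directly. The estimate is needed only so that our algorithm works with cut queries too.

**Lemma 3** *A set $W$ of $t\ge1$ vertices with $\mu(W)\le t$ can be made independent by deleting at most $2\mu(W)$ vertices, using $O(t/\log 2t)$ cross queries.*

**Proof:** Find $X\subseteq W$ as in (2), and let $w=\mu(X,W\setminus X)$. If $w=0$, then $W$ is independent. Otherwise apply Lemma 2 to $(\mu(\{v\},W\setminus X))_{v\in X}$, delete the vertices it returns, and repeat. A step deletes at most $2w$ vertices and at least $w$ edges, which gives the bound on deletions.

At step $i=0,1,\dots$ at most $(3/4)^it$ edges remain. There are thus $O(\log 2t)$ steps, and finding the cuts costs $O(\log^3 2t)$ queries in all. By (1), the application of Lemma 2 at step $i$ costs $O((3/4)^{0.1i}\,t/\log 2t)$. These costs sum to $O(t/\log 2t)$. □

## 3 Coloring Bounded Degree Graphs

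Throughout this section $q=d+1\le n$ is the number of colors, and

$$\ell=\log(2n/q)\ge1.$$

We do not assume that $d$ is a constant, and all implied constants are absolute.

We begin with the lower bound. A corresponding bound of $\Omega(n)$ bits is known in communication complexity [10]. The following counting argument covers every degree up to $n/2-1$.

**Theorem 1** *Let $1\le d\le n/2-1$. A randomized algorithm that colors every graph of degree at most $d$ in $d+1$ colors, with success probability at least $1/2$, makes $\Omega(n/\log n)$ additive queries.*

**Proof:** Put $a=\lfloor n/q\rfloor\ge2$. Let $G$ be obtained by partitioning the first $aq$ vertices uniformly at random into $a$ cliques of size $q$. A fixed coloring can be proper only if it uses each color exactly $a$ times on these vertices.

For such a coloring, draw the cliques one by one. Suppose that $j\ge2$ cliques remain and that the previous ones are properly colored. The next one is properly colored with probability

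$$\prod_{i=0}^{q-1}\frac{j(q-i)}{jq-i}\le\prod_{i=0}^{q-1}\Big(1-\frac{i}{2q}\Big)\le e^{-d/4}.$$

Since $a-1\ge n/(3q)$ and $d\ge q/2$, any fixed coloring is proper with probability at most $e^{-n/24}$.

Once its random choices are fixed, an algorithm with $k$ queries has at most $n^{2k}$ possible outputs. Hence $n^{2k}e^{-n/24}\ge1/2$. □

We now turn to the algorithm.

**Definition 3.1** *A* partial coloring *consists of disjoint independent sets $V_1,\dots,V_q$, possibly empty. For a set $T$ of uncolored vertices and a set $P$ of colors, the* slack *is*

$$\sigma(T,P)=|T|\,|P|-\mu\Big(T,\bigcup_{c\in P}V_c\Big).$$

The slack is additive in each argument and costs one cross query. We first show how to use the slack of a single color.

**Lemma 4** *If $\sigma(T,\{c\})>4\mu(T)$, then one can add $z\ge\sigma(T,\{c\})-4\mu(T)$ vertices of $T$ to $V_c$, keeping it independent, with $O(z^{0.9}|T|^{0.1}/\log 2z)$ cross queries.*

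**Proof:** Apply Lemma 1 to $(\mu(\{v\},V_c))_{v\in T}$. It gives a set $Z\subseteq T$ with no edge to $V_c$ and with $|Z|\ge\sigma(T,\{c\})>4\mu(T)$. Lemma 3 makes $Z$ independent by deleting at most $2\mu(T)<|Z|/2$ vertices. The remaining $z$ vertices are added to $V_c$. Since $z\le|Z|\le\min(2z,|T|)$, both steps have the stated cost. □

The next theorem is the main intermediate result. It distributes vertices among many colors by repeatedly halving the palette. Halving a palette while controlling a potential is a known method of deterministic coloring [6, 3]. Here we abandon every branch whose potential is not positive, so that all queries can be charged to vertices that actually receive a color.

**Theorem 2** *Consider a partial coloring of an arbitrary graph with $q\le n$ colors. Let $T_0$ be a set of uncolored vertices and $P$ a set of colors with $\sigma(T_0,P)>8\mu(T_0)$. Then the coloring can be extended to*

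$$g\ \ge\ \frac{\sigma(T_0,P)-8\mu(T_0)}{2|P|}$$

*vertices of $T_0$, using $O(g^{0.8}n^{0.2}/\ell)$ cross queries.*

**Proof:** Add dummy colors to $P$ to obtain a set $S_0$ of size $2^h<2|P|$. Dummy colors contribute nothing to the slack, that is, $\sigma(T,S)$ means $\sigma(T,S\cap P)$. Put

$$\delta_j=\frac1{5j^2},\qquad \lambda_j=4\prod_{i=1}^{j}(1+\delta_i)^2 .$$

Then $\lambda_0=4$, and $\lambda_j\le4e^{\pi^2/15}<8$ for all $j$.

We build a binary tree with root $(T_0,S_0)$. A node of height $j$ is a pair $(T,S)$ with $|S|=2^j$, and its *value* is

$$\phi(T,S)=2^{-j}\big(\sigma(T,S)-\lambda_j\,\hat\mu_{\delta_{j+1}}(T)\big).$$

A node is *active* if its value is positive. By (3), the root has value at least $2^{-h}(\sigma(T_0,P)-8\mu(T_0))$, so it is active.

Only active nodes are expanded. Let $(T,S)$ be an active node of height $j\ge1$, and split $S$ into equal halves $S_1,S_2$. The children are $(X,S_1)$ and $(T\setminus X,S_2)$, where $X\in\mathcal X(T,\delta_j)$ is chosen to maximize the sum of their values.

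Over all $X$ in this family, the average of $\sigma(X,S_1)+\sigma(T\setminus X,S_2)$ is exactly $\sigma(T,S)/2$. The average of $\mu(X)+\mu(T\setminus X)$ is at most $(1+\delta_j)\mu(T)/2$. By (3), the chosen set satisfies

$$\phi(X,S_1)+\phi(T\setminus X,S_2)\ \ge\ 2^{-j}\big(\sigma(T,S)-\lambda_{j-1}(1+\delta_j)^2\mu(T)\big)\ \ge\ \phi(T,S). \tag{4}$$

Thus every active node of positive height has an active child. Also, the total value of the active nodes of height zero, which we call *active leaves*, is at least the value of the root.

An active leaf $(T,\{c\})$ satisfies $\sigma(T,\{c\})-4\mu(T)\ge\phi(T,\{c\})>0$. In particular, $c$ is not a dummy color. Once the tree is built, apply Lemma 4 to every active leaf. Different leaves have disjoint vertex sets and different colors, so the result is a partial coloring. Each active leaf colors at least as many vertices as its value. This proves the lower bound on $g$.

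It remains to count the queries. We start with the tree. Let $n_j$ be the number of active nodes of height $j$. Each of them lies above an active leaf, and each active leaf colors at least one vertex. Hence

$$n_j\le\min(g,\,2q/2^j).$$

Expanding a node means evaluating $O(j^4\log^2 2|T|)$ candidates, at $O(j^4\log^2 2|T|)$ queries each. This is $O(j^8|T|^{0.1})$ queries. The vertex sets at one height are disjoint, so Hölder's inequality gives

$$\sum|T|^{0.1}\le n_j^{0.9}n^{0.1}\le g^{0.8}(2q/2^j)^{0.1}n^{0.1},$$

where the sum is over the active nodes of height $j$. Summing over $j$, the tree costs

$$O\big(g^{0.8}n^{0.2}(q/n)^{0.1}\big). \tag{5}$$

Next, suppose that the $i$-th active leaf has $t_i$ vertices and colors $z_i$ of them. Its cost is $O(z_i^{0.9}t_i^{0.1}/\log 2z_i)$. If $z_i\ge\sqrt{n/q}$, then $\log 2z_i\ge\ell/2$. By Hölder's inequality, these leaves together cost

$$O(g^{0.9}n^{0.1}/\ell). \tag{6}$$

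There are at most $q$ other active leaves, and they color at most $\min(g,\sqrt{qn})$ vertices in all. Their cost is therefore

$$O\big(g^{0.8}(qn)^{0.05}n^{0.1}\big)=O\big(g^{0.8}n^{0.2}(q/n)^{0.05}\big). \tag{7}$$

Since $g\le n$ and $(q/n)^{0.05}=O(1/\ell)$, each of (5)–(7) is $O(g^{0.8}n^{0.2}/\ell)$. □

Theorem 2 pays $O((n/g)^{0.2}/\ell)$ queries per colored vertex, so we must keep $g$ large. When the slack is too small for this, we create slack by emptying the smallest color classes. Discarding the least used colors is a familiar step in edge coloring [11], where it serves to shrink the palette.

**Theorem 3** *There is a deterministic polynomial-time algorithm that colors every graph of degree at most $d<n$ in $d+1$ colors, using $O(n/\log\frac{2n}{d+1})$ cross queries. The same bound holds for additive queries and for cut queries.*

**Proof:** We start with all classes empty and work in rounds. At the beginning of a round, let $U$ be the set of uncolored vertices and let $u=|U|>0$. Let $Q=\{1,\dots,q\}$, and query $s=\sigma(U,Q)$. The degrees of the vertices of $U$ sum to $2\mu(U)+\mu(U,V\setminus U)\le du$. Therefore

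$$s\ge u+2\mu(U). \tag{8}$$

*Case 1: $s\ge qu^2/(128n)$.* Split $U$ as in (2), split both parts in the same way, and continue for ten levels. We obtain at most $2^{10}$ parts, which together span at most $(3/4)^{10}\mu(U)\le\mu(U)/16$ edges. By (3) and (8), summing over the parts $T$,

$$\sum_T\big(\sigma(T,Q)-8\hat\mu_1(T)\big)\ge s-\mu(U)\ge s/2.$$

Thus $O(\log^2 2n)$ queries find a part with $\sigma(T,Q)-8\mu(T)\ge s/2^{11}$. Apply Theorem 2 to this part, with $P=Q$. It colors

$$g\ge \frac{s}{2^{12}q}\ge\frac{u^2}{2^{19}n}$$

vertices.

*Case 2: $s<qu^2/(128n)$.* Since $s\ge u$, we have $qu/n>128$. Put $p=\lfloor qu/(8n)\rfloor$, so that $p\ge qu/(16n)$. Let $P$ be the colors of the $p$ smallest classes, and empty these classes. This uncolors at most $pn/q\le u/8$ vertices.

For the original set $U$ we now have $\sigma(U,P)=pu$, while (8) gives

$$8\mu(U)\le4s<\frac{qu^2}{32n}\le\frac{pu}{2}.$$

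Theorem 2, applied to $U$ and $P$, colors $g\ge u/4$ vertices. This is at least twice the number just uncolored.

In both cases $g=\Omega(u^2/n)$, and the number of uncolored vertices falls by an integer $g'\ge g/2>0$. The queries made outside Theorem 2 number $O(\log^2 2n)=O(n^{0.2}/\ell)$. Hence the round costs

$$O\left(\frac{g}{\ell}\Big(\frac ng\Big)^{0.2}\right)=O\left(\frac{g'}{\ell}\Big(\frac nu\Big)^{0.4}\right)=O\left(\frac1\ell\sum_{i=u-g'+1}^{u}\Big(\frac ni\Big)^{0.4}\right).$$

The ranges of summation of the different rounds partition $\{1,\dots,n\}$, and $\sum_{i\le n}(n/i)^{0.4}=O(n)$. The total is $O(n/\ell)$ queries. There are at most $n$ rounds, and each takes polynomial time by Propositions 1 and 2. □

Together with Theorem 1, this determines the complexity of the problem.

**Corollary 1** *For a fixed $\varepsilon>0$ and $1\le d\le n^{1-\varepsilon}$, coloring graphs of degree at most $d$ in $d+1$ colors takes $\Theta(n/\log n)$ queries. This holds for additive and for cut queries, with or without randomization.*

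## 4 Case Studies

We now vary the assumptions of Theorem 3. Knowledge of the degree can be dropped, whereas adaptivity and the last color cannot. All queries in this section are additive.

### 4.1 Graphs of Unknown Degree

The proof of Theorem 3 uses the degree bound only through (8), and three additive queries determine both of its sides for every $q$. We can therefore start with $q=1$ and, before each round, add as few empty classes as are needed to make (8) true. If $\Delta$ is the maximum degree, $q$ never exceeds $\Delta+1$. The analysis of each round is unchanged, with $\ell\ge\log\frac{2n}{\Delta+1}$.

**Corollary 2** *Any graph can be colored in at most $\Delta+1$ colors with $O(n/\log\frac{2n}{\Delta+1})$ queries, without prior knowledge of $\Delta$.*

### 4.2 Non-Adaptive Coloring

For reconstructing bounded degree graphs, adaptivity gains at most a constant factor [12]. For coloring, it accounts for the whole saving.

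**Theorem 4** *For a constant $d\ge2$, a non-adaptive algorithm that colors every graph of degree at most $d$ in $d+1$ colors makes at least $(1-o(1))\lfloor d/2\rfloor\, n/2$ queries.*

Since reconstruction takes $O(dn)$ non-adaptive queries, the non-adaptive complexity of coloring is $\Theta(dn)$.

As in the streaming lower bound of Assadi, Chen and Sun [4], we take the union of indistinguishable graphs and add edges that make it uncolorable. In their argument the union is nearly complete on a large set of vertices. Ours is sparse, and we handle it with Sapozhenko's method of covering independent sets [18].

**Proof:** Put $m=\lfloor n/2\rfloor$, $D=\lfloor d/2\rfloor$, $q=d+1$ and $t=d-D+1$, so that $t>q/2$. Take disjoint sets $A,B$ of $m$ vertices each. Fix $0<\varepsilon<1$, and suppose that $n$ is large and that the algorithm makes at most $(1-\varepsilon)Dm$ queries.

There are at least $(m/(eD))^{Dm}$ bipartite $D$-regular graphs with sides $A,B$ [12, Section 3]. On these graphs a query has at most $Dm+1$ answers. Hence some family $\mathcal F$ of at least $m^{(\varepsilon-o(1))Dm}$ of them gives identical answers to all queries.

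Let $J=\lfloor\sqrt{\log n}\rfloor$. Given a set of at most $JDm$ pairs, the number of bipartite graphs on $A,B$ with fewer than $\varepsilon Dm/2$ edges outside this set is at most

$$2^{JDm}\sum_{i\le\varepsilon Dm/2}\binom{m^2}{i}\le m^{(\varepsilon/2+o(1))Dm}<|\mathcal F|.$$

We can thus choose $G_1,\dots,G_J\in\mathcal F$ so that each has at least $\varepsilon Dm/2$ edges that are in none of the earlier ones. Their union $\Gamma$ has degree at most $K=JD$ and at least $\varepsilon Km/2$ edges.

Let $H$ be a disjoint union of $t$-cliques, each lying inside $A$ or inside $B$. The graphs $G_i\cup H$ have degree at most $d$, and by additivity they give identical answers. The output of the algorithm on them is therefore a proper $q$-coloring of $\Gamma\cup H$. We choose $H$ so that no such coloring exists.

Put $\gamma=\varepsilon/(4q)$. For $R\subseteq A\cup B$, let $N(R)$ be its neighborhood in $\Gamma$. Let $C(R)$ consist of the vertices of $(A\cup B)\setminus N(R)$ that have fewer than $\gamma K$ neighbors outside $N(R)$. Then $C(R)$ spans at most $\gamma Km$ edges of $\Gamma$.

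Every independent set $I$ of $\Gamma$ lies in some $C(R)$ with $|R|\le n/(\gamma K)$. Indeed, start with $R=\emptyset$, and add a vertex of $I$ to $R$ as long as there is one with at least $\gamma K$ neighbors outside $N(R)$. Each step enlarges $N(R)$ by at least $\gamma K$, and $I$ stays disjoint from $N(R)$.

Thus for every proper coloring of $\Gamma$ there is a tuple $(R_1,\dots,R_q)$ of sets of size at most $n/(\gamma K)$ such that each vertex $v$ has its color in the list

$$L(v)=\{c: v\in C(R_c)\}.$$

Since $K\to\infty$, there are $e^{o(n)}$ tuples of such sets.

Fix a tuple. At most $q\gamma Km=\varepsilon Km/4$ edges of $\Gamma$ have endpoints whose lists intersect. Each of the other edges, of which there are at least $\varepsilon Km/4$, has an endpoint whose list has size at most $q/2<t$. There are at least $\varepsilon m/4$ such vertices. Putting $\beta=\varepsilon/2^{q+3}$, we obtain a set $X$ of at least $\beta m$ vertices, all on one side, that have the same list of size less than $t$. We fix one such $X$ for each tuple.

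Now order each side at random, cut it into consecutive blocks of $t$ vertices, and let $H$ consist of the cliques on the full blocks. Given the earlier blocks, each of the first $\lfloor\beta m/(2t)\rfloor$ blocks on the side of $X$ lies inside $X$ with probability at least $(\beta/2)^t$. So $X$ contains no block with probability $e^{-\Omega(n)}$. By the union bound, some $H$ has a clique inside every one of the sets $X$.

A proper $q$-coloring of $\Gamma\cup H$ would then color some $t$-clique from a list of fewer than $t$ colors, which is impossible. □

### 4.3 $d$-Colorable Graphs

By Brooks' theorem, a graph of degree at most $d\ge3$ is $d$-colorable unless it contains $K_{d+1}$. Finding such a coloring is nevertheless expensive. The proof uses the rank method, as applied to graph properties by Hajnal, Maass and Turán [13].

**Theorem 5** *Let $d\ge2$ and $m=\lfloor n/(d+2)\rfloor\ge1$. An adaptive algorithm that finds a $d$-coloring of every $d$-colorable graph of degree at most $d$ makes at least $\log(m!)/(4\log n)$ queries. For a constant $d$, the complexity of this problem is $\Theta(n)$.*

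**Proof:** Consider families of graphs $(G_X)$ and $(H_Y)$ such that each $G_X$ is edge-disjoint from each $H_Y$, and all unions $G_X\cup H_Y$ have degree at most $d$. Let $M$ be the $(0,1)$-matrix that indicates which unions are $d$-colorable.

Run an algorithm of complexity $k$ on each union, and give it an arbitrary output if it has produced no assignment of $d$ colors after $k$ queries. For every query, record the contributions of $G_X$ and $H_Y$ separately. There are at most $n^{4k}$ records. The pairs $(X,Y)$ with a given record form a rectangle, on which the output is fixed. Within this rectangle, a union is $d$-colorable exactly when the output is proper for both $G_X$ and $H_Y$. The ones in the rectangle therefore form a subrectangle, and

$$\operatorname{rank}M\le n^{4k}. \tag{9}$$

For $1\le i\le m$, take vertices $a_i,b_i,w_i$ and a set $C_i$ of $d-1$ further vertices. Let $X,Y\subseteq\{1,\dots,m\}^2$ be partial matchings. In $G_X$, each $C_i\cup\{a_i\}$ is a clique, and $b_j$ is joined to all of $C_i$ when $(i,j)\in X$. In a $d$-coloring, this forces $a_i$ and $b_j$ to have the same color. The graph $H_Y$ has the edges $a_ib_j$ for $(i,j)\in Y$.

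Suppose that $d\ge3$. If $X\cap Y\ne\emptyset$, the union is not $d$-colorable. Otherwise, identify $a_i$ with $b_j$ for all $(i,j)\in X$. This turns $H_Y$ into a loopless multigraph of degree at most two, which is 3-colorable, and the coloring extends to the sets $C_i$. Hence

$$M_{X,Y}=\sum_{Z\subseteq X\cap Y}(-1)^{|Z|}.$$

This says that $M=E^{T}\Lambda E$, where $E$ is the inclusion matrix of partial matchings and $\Lambda$ is diagonal with entries $\pm1$. Since $E$ is triangular with unit diagonal, $M$ is non-singular, and its rank is at least $m!$.

For $d=2$, let $X$ and $Y$ be perfect matchings. Index the columns by pairs $(Y,S)$ with $S\subseteq\{1,\dots,m\}$, and subdivide the edge of $H_Y$ at $a_i$ by $w_i$ when $i\in S$. Apart from isolated vertices, the union consists of $c(X,Y)\le m$ cycles, with equality exactly when $X=Y$.

For a random $S$, the parities of these cycles are independent and uniform. Averaging the columns over $S$ therefore gives the matrix $(2^{-c(X,Y)})$. The determinant of $(x^{c(X,Y)})$ is a monic polynomial in $x$ with integer coefficients, so it does not vanish at $1/2$. Again $\operatorname{rank}M\ge m!$.

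The lower bound follows from (9). The upper bound for a constant $d$ follows from reconstruction [12]. □

### 4.4 Cycles and Paths

The case $d=2$ is the one in which our question arose. A disjoint union of cycles and paths can be split into three independent sets with $\Theta(n/\log n)$ queries. The first stage of the algorithm in [12, Section 4.4] thus becomes negligible compared with the second. This stage needs $\Theta(n)$ queries if it has to be non-adaptive. It also needs $\Theta(n)$ queries if all cycles are promised to be even and only two independent sets are allowed.

### 4.5 Trees

A tree may have large degree, but three colors can still be achieved cheaply. We combine Theorem 3 with the layer decomposition of Barenboim and Elkin [7].

**Theorem 6** *Any forest can be colored in three colors with $O(n/\log n)$ queries.*

**Proof:** Start with $U=V$. The vector of degrees in the forest induced by $U$ has weight less than $2|U|$, and its sum over $X\subseteq U$ is $\mu(U)+\mu(X)-\mu(U\setminus X)$. By [12, Corollary 2], a vector of length $u$ and weight at most $2u$ is determined by $O(u/\log 2u)$ weighings. Determine these degrees, remove the *layer* of vertices of degree at most two, and repeat. Each step removes at least a third of $U$, so all steps together cost $O(n/\log n)$ queries.

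Color the layers in reverse order. A vertex of the current layer $W$ has at most two neighbors in $W$ and the layers already colored. Split $W$ into three independent sets, by Theorem 3 or trivially if $|W|<3$, and treat these sets in turn. For each set, three applications of a 3-detecting matrix reveal the colors adjacent to each of its vertices. Every vertex then takes a missing color. The layer costs $O(|W|/\log 2|W|)$ queries. The $i$-th layer has at most $(2/3)^{i-1}n$ vertices, so by (1) the total is $O(n/\log n)$. □

## 5 Remarks

Our bounds do not match when $d=n^{1-o(1)}$. For $d=n/3$, for example, the complexity lies between $\Omega(n/\log n)$ and $O(n)$. The color classes then have constant average size, and our weighings, each of which works inside one class, gain nothing. We do not know whether this loss is necessary.

Theorem 4 leaves out $d=1$. It would be interesting to know whether an unknown matching can be split into two independent sets with $o(n)$ non-adaptive queries. Finally, Theorem 5 gives only $\Omega(n/d)$ as $d$ grows. This leaves open whether $d$ colors can be achieved with $O(n/\log n)$ queries once $d\ge\log n$.
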